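# Limits of uniqueness for bidimensional linked matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** BIDIFAC+ splits a grid of linked matrices into low-rank modules by penalizing a weighted sum of nuclear norms. Its uniqueness theory assumes that the loadings and scores are linearly independent. We show that neither size-based retuning nor a small perturbation of the weights removes this assumption. Take any weights that depend only on module dimensions and make no module redundant. Given enough row sets of equal size, some matrix of rank at most three then has arbitrarily many optimal decompositions, no two sharing a module. With only two high-dimensional platforms and two cohorts of comparable size, uniqueness fails on an open set of data, for the default weights and all nearby weights. Low-rank examples also give minimax bounds over decompositions that *do* satisfy the independence assumption and have rank-one modules. For large enough blocks, at every signal strength, the relative squared error is at least 1/2 in the second setting. In the first it tends to 1, the error of the zero estimator, as the number of row sets grows.

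## 1. Introduction

Molecular studies often measure several platforms on several cohorts, which produces a grid of matrices with shared rows and columns. The BIDIFAC+ method of Lock, Park and Hoadley (2022) writes such a grid as a sum of low-rank modules, each confined to some platforms and some cohorts. The modules are interpreted individually, so it matters whether the objective determines them.

Their main theorem identifies the optimal decomposition when its loadings and scores are linearly independent within each row set and column set. They leave open how much of this assumption is necessary. Three improvements seem plausible. A better formula for the weights might give uniqueness for all data. Failing that, generic weights might give uniqueness for almost all data. Finally, the decompositions that the theorem identifies might be uniformly estimable as the signal grows.

In this article we give obstructions to all three.

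- On a grid with many equally sized row sets, no rule based on module dimensions gives uniqueness for all data, unless it makes some module redundant (Theorem 1). For the default rule and tall blocks, there can be exponentially many solutions with no module in common (Theorem 2).
- On a $2\times2$ grid of tall blocks with comparable widths, a continuum of solutions can persist under all small changes to both the data and the weights (Theorem 3).
- In these settings, with large enough blocks, no estimator is uniformly consistent over the decompositions that the uniqueness theorem identifies (Theorem 4). The lower bound is asymptotically attained as the number of row sets grows.

Proofs are given in Appendix A.

## 2. Formal framework and notation

The data $X:M\times N$ consist of blocks $X_{ij}:M_i\times N_j$, for $i\le I$ and $j\le J$. A *module* $k=(R_k,C_k)$ is a pair of non-empty subsets of $\{1,\dots,I\}$ and $\{1,\dots,J\}$. All such pairs are included. Write $Z_{[k]}$ for the matrix $Z$ with its entries outside module $k$ set to zero. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

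A *decomposition* is a family $S=\{S^{(k)}\}$ with $S^{(k)}$ supported on module $k$. For weights $\lambda_k>0$, BIDIFAC+ minimizes
$$
\tfrac12\Big\|X-\sum_kS^{(k)}\Big\|_F^2+\operatorname{pen}(S),\qquad \operatorname{pen}(S)=\sum_k\lambda_k\|S^{(k)}\|_*. \tag{1}
$$
The *default* weights are $\lambda_{R,C}=\sqrt{M_R}+\sqrt{N_C}$, where $M_R=\sum_{i\in R}M_i$ and $N_C=\sum_{j\in C}N_j$.

A decomposition is *minimal* if no decomposition with the same sum has a smaller penalty. Its *loadings* and *scores* are the left and right singular vectors of its modules with positive singular values. It is *independent* if both of the following hold:

- For each $i$, the loadings of the modules with $i\in R_k$, restricted to row set $i$, are linearly independent.
- For each $j$, the scores of the modules with $j\in C_k$, restricted to column set $j$, are linearly independent.

Decompositions carry the inner product $\langle S,\tilde S\rangle=\sum_k\operatorname{tr}(S^{(k)T}\tilde S^{(k)})$, with norm $|S|$. Every result below also holds with rows and columns exchanged.

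## 3. Existing uniqueness results

For matrices linked in one dimension, JIVE (Lock et al., 2013) and SLIDE (Gaynanova and Li, 2019) identify their components through orthogonality constraints. Park and Lock (2020) introduced objective (1) for a restricted family of modules. Theorem 1 of Lock, Park and Hoadley (2022) states that minimality and independence together identify a decomposition. Lock (2024) states an extension to weighted sums of singular values, under the same independence conditions.

For general nuclear norm problems, Hoheisel and Paquette (2022) and Fadili, Nghia and Phan (2024) characterize uniqueness at a given solution. These criteria leave open for which weights, and for how large a set of data, uniqueness holds in (1). Generic uniqueness for semidefinite programs (Alizadeh, Haeberly and Overton, 1997) does not apply either, because the constraints in (1) are fixed and highly structured.

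The closest analysis is that of the latent group lasso (Obozinski, Jacob and Vert, 2011; see also Percival, 2012), which corresponds to $N=1$. There, non-uniqueness comes from a linear dependence among the incidence vectors of active groups. Such a dependence forces an integer relation among the $\lambda_k^2$, so generic weights remove it for all data. Theorem 3 shows that this remedy fails for matrices. A related non-uniqueness, for positive semidefinite matrices with prescribed partial sums, is studied for joint quantum measurements by Guerini and Terra Cunha (2018).

Minimax bounds are known for low-rank plus sparse decomposition (Agarwal, Negahban and Wainwright, 2012) and for the shared subspace in JIVE (Yang and Ma, 2025; Song, Yang and Ma, 2026). Our bounds concern a different class, namely the decompositions singled out by the BIDIFAC+ penalty.

## 4. Objective function

Define
$$
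\mathcal B=\{Z:\|Z_{[k]}\|\le\lambda_k\text{ for all }k\},\qquad \mathcal E_k(Z)=\ker\big(\lambda_k^2\,\mathrm{Id}-Z_{[k]}^TZ_{[k]}\big).
$$
We say that $Z$ *certifies* $S$ if $Z\in\mathcal B$ and, for every $k$,
$$
S^{(k)}=Z_{[k]}W_k\quad\text{with}\quad W_k\succeq0,\quad \operatorname{range}W_k\subseteq\mathcal E_k(Z).
$$
Proposition 1 is a form of the standard optimality conditions for the nuclear norm (Watson, 1992).

**Proposition 1.**

1. *If $Z$ certifies $S$, then the minimal decompositions of $\sum_kS^{(k)}$ are exactly those that $Z$ certifies. Moreover, $W_k=(S^{(k)T}S^{(k)})^{1/2}/\lambda_k$ and $\operatorname{pen}(S)=\sum_k\lambda_k^2\operatorname{tr}W_k$.*
2. *$S$ solves (1) if and only if $X-\sum_kS^{(k)}$ certifies $S$. The fit $\hat X=\sum_kS^{(k)}$ is unique, and the solutions of (1) are its minimal decompositions.*

Thus any certified matrix $\hat X$ with several minimal decompositions gives data $X=\hat X+Z$ for which (1) has several solutions.

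Uniqueness is easy to force with weights that disable all but one module, so we need to exclude such choices. Call $\lambda$ *irredundant* if each module $l$ has a *witness* $Z$, meaning that $\|Z_{[l]}\|=\lambda_l$ and $\|Z_{[k]}\|<\lambda_k$ for all $k\ne l$. If $l$ has no witness, its constraint in $\mathcal B$ follows from the others. By Proposition 1, deleting that module then never changes the optimal value of (1). This is the matrix version of the redundancy of groups studied by Obozinski, Jacob and Vert (2011).

**Proposition 2.** *The irredundant weights form an open set that contains the default weights. They have the following properties.*

1. *If module $k$ is strictly contained in module $l$, then $\lambda_k<\lambda_l$.*
2. *If $|R|\ge2$, then $(|R|-1)\lambda_{R,C}^2<\sum_{i\in R}\lambda^2_{R\setminus\{i\},C}$.*
3. *Each module $l$ has a witness $Y^l$ supported on one row of each row set in $R_l$ and one column of each column set in $C_l$. Its largest singular value $\lambda_l$ is simple, and the corresponding singular vectors are non-zero on all these rows and columns.*

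## 5. Non-uniqueness

### 5.1 Weights determined by module dimensions

Any rule of the form $\lambda_{R,C}=\varphi(M_R,N_C)$ treats equally sized row sets symmetrically. This includes the default rule and its corrections for multiplicity or finite samples. Theorem 1 needs only this symmetry and irredundancy. It assumes no smoothness or concavity of $\varphi$.

**Theorem 1.** *For each integer $r\ge2$ there is an integer $L(r)=O(r^{11})$ with the following property. Let $\lambda$ be irredundant. Suppose that $L(r)$ row sets and a column set $j$ each have size at least $3$, and that $\lambda_{A,\{j\}}$ depends only on $|A|$ for subsets $A$ of these row sets. Then some non-zero matrix of rank at most $3$ has $r$ minimal decompositions, no two of which have a non-zero module in common.*

For the default rule, eight row sets suffice, their sizes may differ, and the number of solutions grows exponentially. Put $D_L=(L^3+5L+6)/6$.

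**Theorem 2.** *Use the default weights. Suppose that a column set has size $n\ge L+1$ and that $L$ row sets each have size at least $3n$. Then some non-zero matrix of rank at most $L+1$ has $\lceil2^{L-1}/D_L\rceil$ minimal decompositions, no two of which have a non-zero module in common.*

The count is $2$ for $L=8$ and $389$ for $L=20$.

### 5.2 Open sets of data and weights

The preceding examples use exact relations among the weights. The next one does not.

**Theorem 3.** *Let $I,J\ge2$, and suppose that*
$$
N_1\le N_2\le2N_1-2,\qquad M_2\ge M_1\ge2(N_1+N_2). \tag{2}
$$
*Put $\nu=\lfloor N_1-N_2/2\rfloor\ge1$. There is an open set $\Lambda$ of irredundant weights, containing the default, for which the following hold.*

1. *For every $\lambda\in\Lambda$, the solution set of (1) has dimension at least $\nu(\nu+1)$ for all $X$ in a non-empty open set. The pairs $(X,\lambda)$ with this property also contain a non-empty open set.*
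2. *If $I=J=2$, then for each $\lambda\in\Lambda$ there is a non-empty open cone $\mathcal K$ of signals with the following property. If $X=tX_0+E$, with $X_0\in\mathcal K$ and $E$ any fixed random matrix, the probability that (1) has a unique solution tends to $0$ as $t\to\infty$.*

The set $\Lambda$ is given by the explicit inequalities (5). Part 1 implies that non-uniqueness has positive probability under Gaussian noise, whatever the signal. Condition (2) involves no numerical coincidence. For two platforms with 1000 features each, it covers any two cohorts with at most 500 samples in total and $N_1\le N_2\le 2N_1-2$.

The fits constructed for Theorem 3 have full column rank in both cohorts. The same mechanism also operates at low rank, where it is easier to see.

**Proposition 3.** *Assume (2) and let $\lambda\in\Lambda$. Some non-zero matrix of rank at most $4$ has minimal decompositions $S(\alpha)$, $\alpha\in\mathbb R$, whose non-zero modules have rank one. Each module of $S(\alpha)$ is obtained from that of $S(0)$ by rotating both its loading and its score through the angle $\alpha$ in fixed planes.*

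The example is built over the complex numbers. A phase supplies one extra parameter, which makes seven constraints of $\mathcal B$ active at once. The seven modules then give seven vectors in a complex space of dimension six. Their linear dependence becomes a rotation when $\mathbb C$ is read as $\mathbb R^2$.

Proposition 5 of Lock, Park and Hoadley (2022) asserts that corresponding modules of any two minimal decompositions are diagonal in common orthonormal bases. The pair $S(0)$, $S(\pi/4)$ is a counterexample. These decompositions are not independent, so they do not contradict the statement of that paper's Theorem 1. We use neither result.

## 6. Lower bounds for estimation

One might hope to avoid these examples by assuming independence. Let $\Theta$ be the class of non-zero decompositions $S$ such that

- every module of $S$ has rank at most one,
- $S$ is independent, and
- $S$ is the only minimal decomposition of its sum.

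We observe $X=\sum_kS^{(k)}+E$, where $E$ has independent standard normal entries. Define
$$
\mathcal R(t)=\inf_{\hat S}\ \sup_{S\in\Theta,\ |S|\ge t}\ \frac{\mathbb E\,|\hat S(X)-S|^2}{|S|^2},
$$
where the infimum is over all estimators. The zero estimator gives $\mathcal R(t)\le1$.

**Theorem 4.** *The following bounds hold for every $t>0$.*

1. *In the setting of Theorem 1, if the row sets and column set named there have size at least $72r+9$, then $\mathcal R(t)\ge1-1/r$.*
2. *In the setting of Theorem 2, if $n\ge D_L+L+1$, then $\mathcal R(t)\ge1-D_L2^{1-L}$.*
3. *Under (2), if $\lambda\in\Lambda$ and $N_1\ge7$, then $\mathcal R(t)\ge1/2$. This bound also holds for the relative squared error averaged over the non-zero modules of $S$.*

These bounds do not follow merely from allowing nearly dependent factors. If minimal decompositions were always unique, they would depend continuously and homogeneously on their sum. Since $X-\hat X$ lies in the bounded set $\mathcal B$, BIDIFAC+ itself would then give $\mathcal R(t)\to0$.

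## 7. Discussion

Some condition on the solution is needed in a uniqueness theorem for BIDIFAC+, even if the theorem is asserted only for almost all data and weights. Independence, moreover, gives no uniform control of the error. A uniform bound on the error in the modules needs a further assumption, such as a quantitative measure of independence.

Our results have limits. The number of row sets in Theorem 1 is very large, and we have not tried to optimize it. We do not decide whether some asymmetric irredundant weights outside $\Lambda$ give uniqueness for all data. Theorem 4 is a worst-case statement, and it does not say that any particular fitted decomposition is unreliable.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $Z\in\mathcal B$, and let $\sum_sd_su_sv_s^T$ be a singular value decomposition of $S^{(k)}$ with $d_s>0$. Then
$$
\langle Z,S^{(k)}\rangle=\sum_sd_s\,u_s^TZ_{[k]}v_s\le\lambda_k\|S^{(k)}\|_*.
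$$
Equality forces $Z_{[k]}v_s=\lambda_ku_s$ and $v_s\in\mathcal E_k(Z)$, so $S^{(k)}=Z_{[k]}W_k$ with $W_k=\sum_sd_sv_sv_s^T/\lambda_k$. Conversely, a certified module satisfies $S^{(k)T}S^{(k)}=\lambda_k^2W_k^2$, and both sides of the inequality equal $\lambda_k^2\operatorname{tr}W_k$.

Thus $\operatorname{pen}(S)\ge\langle Z,\sum_kS^{(k)}\rangle$, with equality exactly when $Z$ certifies $S$. This proves part 1. The subgradient condition for (1) says that the residual lies in $\mathcal B$ and attains this equality. Strict convexity of the squared error makes the fit unique, and part 2 follows. ∎

### A.2 Proof of Proposition 2

Rescaling the witnesses shows that irredundancy is an open condition.

For the default weights and $l=(R,C)$, place $\lambda_l\sqrt{M_iN_j/(M_RN_C)}$ in the first entry of each block $(i,j)$ of $l$, and zeros elsewhere. If module $k$ meets $l$ in $m$ rows and $n$ columns, then
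$$
\|Z_{[k]}\|=\sqrt m\sqrt{n/N_C}+\sqrt n\sqrt{m/M_R}\le\sqrt m+\sqrt n\le\lambda_k.
$$
Equality holds throughout exactly when $k=l$, so $Z$ is a witness.

For part 1, a witness for $k$ gives $\lambda_k=\|Z_{[k]}\|\le\|Z_{[l]}\|<\lambda_l$.

For part 2, take a witness for $(R,C)$, and put $G_A=Z_{[A,C]}^TZ_{[A,C]}$. Apply the triangle inequality to $(|R|-1)G_R=\sum_{i\in R}G_{R\setminus\{i\}}$.

For part 3, take a witness $Z$, which we may replace by $Z_{[l]}$. Let $u,v$ be top singular vectors. Choose unit vectors $\tilde u_i,\tilde v_j$ such that the blocks of $u,v$ are multiples of them. Place $\tilde u_i^TZ_{ij}\tilde v_j$ in the first entry of block $(i,j)$ of $Y^l$, and zeros elsewhere. This compression increases no module norm and preserves that of $l$, so $Y^l$ is a witness.

If a top singular vector of $Y^l$ vanished on a row set or column set of $l$, a strictly smaller module would have norm $\lambda_l$. This contradicts part 1. A top singular space of dimension two or more would contain such a vector, so $\lambda_l$ is simple. ∎

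### A.3 Proof of Theorem 1

We use Tverberg's theorem (Tverberg, 1966): any family of more than $(r-1)D$ points in $\mathbb R^{D-1}$ can be partitioned into $r$ parts whose convex hulls have a common point. Write $G_A=\sum_{i\in A}G_i$.

**Lemma 1.** *Let $\lambda$ be irredundant, and let row sets $1,\dots,L$ and column set $j$ have size at least $d$. Let $G_1,\dots,G_L$ be positive semidefinite $d\times d$ matrices with $\|G_A\|\le\lambda_{A,\{j\}}^2$ for all non-empty $A$. Suppose that equality holds for $A$ in a family $\mathcal A$, with unit top eigenvectors $v_A$. Suppose also that the tuples*
$$
\big(1_{\{i\in A\}}v_Av_A^T\big)_{i\le L},\qquad A\in\mathcal A,
$$
*span a space of dimension at most $D$, and that $|\mathcal A|>(r-1)D$.*

*Then one matrix $Z$ certifies $r$ decompositions of a common non-zero matrix of rank at most $d$. They use disjoint sets of at most $D$ modules, each of rank one. The matrix $Z$ uses at most $d$ rows of each row set and $d$ columns.*

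*Proof.* Place $G_i^{1/2}$ in the upper left corner of block $(i,j)$ of $Z$, and zeros elsewhere. By Proposition 2(1), $Z\in\mathcal B$. Pad $v_A$ with zeros, and set $P_A=Z_{[A,\{j\}]}v_Av_A^T/\lambda_{A,\{j\}}^2$.

The $P_A$ span at most $D$ dimensions and satisfy $\langle Z,P_A\rangle=1$. They therefore lie in an affine space of dimension at most $D-1$ that misses the origin. Tverberg's theorem gives $r$ convex combinations with disjoint supports and the same value. By Carathéodory's theorem, each needs at most $D$ terms. Each combination is a decomposition certified by $Z$. ∎

*Step 1: vectors in general position.* Put $n=12r$ and
$$
w_i=n^{-1/2}\big(1,\ \sqrt2\cos(2\pi i/n),\ \sqrt2\sin(2\pi i/n)\big)^T,\qquad H_B=\sum_{i\in B}w_iw_i^T,
$$
for $i\le n$ and $B\subseteq\{1,\dots,n\}$. Then $H_B+H_{B^c}=\mathrm{Id}$.

Let $\ell(B)$ be the smallest eigenvalue of $H_B$, which is zero if $|B|\le2$. Put $\delta=\min_{|B|\ge3}\ell(B)$. Three vertices of a regular $n$-gon on the unit circle span an area of at least $cn^{-3}$, for an absolute constant $c>0$. Since $\ell(B)\ge\det H_B$, this gives $c'n^{-9}\le\delta\le1$. Set $m=\lceil16n^2/\delta\rceil$ and $L=4m=O(r^{11})$.

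*Step 2: a size at which the weights lie almost above a line.* Write $f(|A|)=\lambda_{A,\{j\}}^2$. By Proposition 2, $f(b)$ increases and $f(b)/b$ decreases. Rescaling all weights does not affect minimality, so assume $f(2m)=2m$. On $[2m,4m]$ we then have $1/2\le f(b)/b\le1$, and the increments of $f$ lie in $[0,1]$.

Let $a$ minimize $f(b)+(2/m)(b-3m)^2$ over the integers in this interval. Comparison with $b=3m$ gives $|a-3m|\le m/2$. Put
$$
s=4(3m-a)/m,\qquad \eta=2n/m,\qquad \mu=f(a)/a.
$$
Then $2n\eta\le\delta/4$. Since $n\le m/2$, the choice of $a$ gives
$$
f(a+t)\ge f(a)+st-\eta|t|\qquad\text{for integers }|t|\le n. \tag{3}
$$

*Step 3: the matrices.* We define $G_1,\dots,G_n$ and numbers $\sigma,\beta,\gamma$ in two cases. In each case we show that
$$
\|\gamma\,\mathrm{Id}+G_B\|\le f(a+t)\quad\text{for all }B\subseteq\{1,\dots,n\},\text{ where }t=|B|-\beta, \tag{4}
$$
with equality when $t=0$.

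Suppose first that $s\ge\mu/2$. Set
$$
\sigma=\min(s+\eta,\mu),\quad G_i=\sigma\,\mathrm{Id}-\tfrac14w_iw_i^T,\quad\beta=2,\quad\gamma=f(a)-2\sigma.
$$
The left side of (4) equals $f(a)+\sigma t-\ell(B)/4$.

- For $t\le0$ we have $\ell(B)=0$. Inequality (3) and the bound $f(a+t)\ge\mu(a+t)$ together give $f(a+t)\ge f(a)+\sigma t$.
- For $t>0$ we have $\ell(B)\ge\delta$, and (3) gives $f(a+t)\ge f(a)+\sigma t-2n\eta$.

Suppose instead that $s<\mu/2$. Set
$$
\sigma=\max(s-\eta,0),\quad G_i=\sigma\,\mathrm{Id}+\tfrac14w_iw_i^T,\quad\beta=n-2,\quad\gamma=f(a)-\beta\sigma-\tfrac14.
$$
The left side of (4) equals $f(a)+\sigma t-\ell(B^c)/4$.

- For $t\ge0$ we have $\ell(B^c)=0$. Inequality (3) and monotonicity together give $f(a+t)\ge f(a)+\sigma t$.
- For $t<0$ we have $\ell(B^c)\ge\delta$, and (3) gives $f(a+t)\ge f(a)+\sigma t-2n\eta$.

This proves (4). Put $h=a-\beta>0$. In both cases $0\preceq G_i\preceq\mu\,\mathrm{Id}$ and $\gamma\ge h\mu$. Assign the matrix $(\gamma/h)\mathrm{Id}$ to each of $h$ further row sets, which we call the core. This is possible because $n+h\le L$. Assign zero to the remaining row sets.

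*Step 4: verification.* We check that $\|G_A\|\le f(|A|)$ for every $A$. Since $f$ increases, we may ignore the row sets assigned zero.

Taking $B=\emptyset$ in (4) gives $\gamma\le f(h)$. If $|A|\le h$, it follows that $\|G_A\|\le|A|f(h)/h\le f(|A|)$. If $|A|>h$, exchange non-core members of $A$ for missing core members. This can only increase $G_A$, and it reduces the claim to (4).

Equality holds for the $\binom n2$ sets consisting of the core and $\beta$ of the first $n$ row sets. Their tuples in Lemma 1 have identical core entries, so they span at most $D=6(n+1)=72r+6$ dimensions. Finally, $\binom n2=72r^2-6r>(r-1)D$. Lemma 1 applies with $d=3$. ∎

### A.4 Proof of Theorem 2

Let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$, and set
$$
G_i=M_i\,\mathrm{Id}+n\,e_ie_i^T+2\sqrt{nM_i}\,(e_0e_i^T+e_ie_0^T)+1_{\{i=1\}}\,n\,e_0e_0^T.
$$
These matrices are positive semidefinite because $M_i(M_i+n)\ge4nM_i$. With the unit vector $\xi_A=\sum_{i\in A}\sqrt{M_i/M_A}\,e_i$, we have
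$$
G_A=M_A\,\mathrm{Id}+n\Pi_A+2\sqrt{nM_A}\,(e_0\xi_A^T+\xi_Ae_0^T),
$$
where $\Pi_A$ is a coordinate projection. Hence $\|G_A\|\le(\sqrt{M_A}+\sqrt n)^2$. For each of the $2^{L-1}$ sets containing $1$, equality holds with $v_A=(e_0+\xi_A)/\sqrt2$.

Every entry of $1_{\{i\in A\}}v_Av_A^T$ has the form $p/M_A+q/\sqrt{M_A}$. Here $p$ and $q$ are polynomials of degrees at most $3$ and $2$ in the indicators of $2,\dots,L$ belonging to $A$. The tuples therefore span at most
$$
\sum_{t\le3}\binom{L-1}t+\sum_{t\le2}\binom{L-1}t=D_L
$$
dimensions. Lemma 1 applies with $d=L+1$ and $r=\lceil2^{L-1}/D_L\rceil$. ∎

### A.5 Proof of Theorem 3

Label the nine modules of the upper left $2\times2$ grid as $ij$, $i\bullet$, $\bullet j$ and $\bullet\bullet$, where $\bullet=\{1,2\}$. For irredundant $\lambda$, define
$$
y_{11}=\lambda_{11}^2,\quad y_{21}=\lambda_{\bullet1}^2-\lambda_{11}^2,\quad y_{22}=\lambda_{22}^2,\quad y_{12}=\lambda_{\bullet2}^2-\lambda_{22}^2.
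$$
By Proposition 2, $0<y_{ij}\le\lambda_{ij}^2$. The numbers
$$
a_{ij}=\lambda_{i\bullet}^2-y_{ij}\ \ (i=1,2),\qquad a_{0j}=\lambda_{\bullet\bullet}^2-\lambda_{\bullet j}^2
$$
are therefore positive. Put $c_i=\sqrt{a_{i1}a_{i2}}$ for $i=0,1,2$. Let $\Lambda$ be the open set of irredundant weights that satisfy
$$
y_{i1}+y_{i2}>\lambda_{i\bullet}^2\ \ (i=1,2),\qquad|c_1-c_2|<c_0<c_1+c_2. \tag{5}
$$

**Lemma 2.** *Under (2), the default weights belong to $\Lambda$.*

*Proof.* Write $p_i=\sqrt{M_i}$, $q_j=\sqrt{N_j}$, $p=\sqrt{M_1+M_2}$ and $q=\sqrt{N_1+N_2}$. Put $d_j=q-q_j$ and $\tau=p_1+p_2-p$. Condition (2) gives $p_2\ge p_1\ge\sqrt2q$ and $q_1\le q_2\le\sqrt2q_1$. Hence
$$
d_j\le0.425\,q,\quad d_1\ge0.4\,q_1,\quad q_2\le5d_2,\quad p-p_1\ge0.4\,p_2,\quad 0<\tau\le\min(p_1,0.6\,p_2).
$$
Since $y_{12}\ge p_1^2$ and $y_{21}\ge p_2^2$,
$$
y_{i1}+y_{i2}-\lambda_{i\bullet}^2\ge p_i(p_i-2d_i)-(q^2-q_i^2)\ge\big(\sqrt2(\sqrt2-0.85)-\tfrac23\big)q^2>0.
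$$

Next put $\phi_j(z)=(z+q)^2-(z+q_j)^2=d_j(2z+q+q_j)$ and $\kappa_j=q_j(q_j+2\tau)$. Then
$$
a_{ii}=\phi_i(p_i),\quad a_{12}=\phi_2(p_1)+\kappa_2,\quad a_{21}=\phi_1(p_2)+\kappa_1,\quad a_{0j}=\phi_j(p).
$$
We verify the three triangle inequalities.

First, $\psi=\sqrt{\phi_1\phi_2}$ is positive, increasing and concave on $[0,\infty)$, and so it is subadditive. Thus $c_0=\psi(p)\le\psi(p_1)+\psi(p_2)<c_1+c_2$.

Second, $a_{11}\ge0.4\,\kappa_1$ and $a_{12}\ge\kappa_1$, so $2c_1>\kappa_1$. Using $\phi_2\le\phi_1$, we get
$$
c_2^2=\psi(p_2)^2+\kappa_1\phi_2(p_2)\le c_0^2+\kappa_1c_0<(c_0+c_1)^2.
$$

Third, $a_{01},a_{21}\ge a_{11}$ and $a_{02}\ge a_{22}$, so $(c_0+c_2)^2\ge a_{11}(a_{02}+3a_{22})$. This exceeds $c_1^2=a_{11}a_{12}$, because
$$
a_{02}+3a_{22}-a_{12}=2d_2(p+3p_2-p_1)-2q_2\tau+3q_1^2-q_2^2\ge0.8\,d_2p_2+q_1^2>0.\qquad∎
$$

Fix $\lambda\in\Lambda$. Define $\theta\in(0,\pi)$ by $c_0^2=c_1^2+c_2^2+2c_1c_2\cos\theta$, and put $\omega=\exp(\sqrt{-1}\,\theta)$. Until Step 5 assume $I=J=2$. Write
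$$
n=N_1,\qquad e=N_2-N_1,\qquad n'=n-2\nu\ge e,\qquad\Delta(x)=x(x+1)/2.
$$

We use three facts about semialgebraic sets and maps (Bochnak, Coste and Roy, 1998, Sections 2.8 and 9.3). Injective maps preserve dimension. A set that maps onto a set of dimension $a$, with all fibers of dimension at least $b$, has dimension at least $a+b$. A subset of $\mathbb R^d$ with dimension $d$, in particular one with positive measure, has non-empty interior.

*Step 1: a family of pairs of isometries.* Let $\mathcal Q$ consist of the pairs $Q_1,Q_2:N_2\times n$ with orthonormal columns such that, for $O=Q_1^TQ_2$,

- the largest eigenvalue of $(O+O^T)/2$ is $\cos\theta$, with eigenspace $\mathcal V$ of dimension $e+2\nu$, and
- the complex kernel of $Q_2-\omega Q_1$ has dimension $\nu$.

This kernel meets its conjugate only in $0$. The real and imaginary parts of its vectors thus span a space $\mathcal F$ of dimension $2\nu$. On $\mathcal F$ we have $Q_2=Q_1O$, and $O$ is orthogonal with eigenvalues $\omega,\bar\omega$. So $O=\cos\theta\,\mathrm{Id}+\sin\theta\,\Omega$ on $\mathcal F$, with $\Omega$ orthogonal and skew-symmetric. In particular, $\mathcal F\subseteq\mathcal V$.

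We claim that
$$
\dim\mathcal Q\ge2nN_2-2\Delta(n)-\Delta(e+2\nu)+\nu(\nu+1). \tag{6}
$$
Choose $Q_1$, $\mathcal F$ and $\Omega$ freely. These choices have dimensions $nN_2-\Delta(n)$, $2\nu n'$ and $\nu(\nu-1)$, and they determine $Q_2$ on $\mathcal F$. It remains to choose an isometry $Q':\mathcal F^\perp\to(Q_1\mathcal F)^\perp$.

Take orthonormal bases $g_1,\dots,g_{n'}$ and $h_1,\dots,h_{n'+e}$ of these two spaces with $Q_1g_t=h_t$. One valid choice is
$$
Q'g_t=\cos\theta\,h_t+\sin\theta\,h_{n'+t}\quad(t\le e),\qquad Q'g_t=-h_t\quad(t>e).
$$
Here $Q'-\omega Q_1$ is injective on the complexification of $\mathcal F^\perp$, and it remains so nearby. A nearby $Q'$ is therefore valid provided that the symmetric part of $Q_1^TQ'$ keeps the eigenvalue $\cos\theta$ with multiplicity $e$.

This condition is the vanishing of an $e\times e$ symmetric Schur complement. At the displayed point, its derivative is the derivative of the leading $e\times e$ block. The derivative is onto, because we may replace $\cos\theta\,\mathrm{Id}_e$ and $\sin\theta\,\mathrm{Id}_e$ by $B$ and $(\mathrm{Id}-B^2)^{1/2}$ for any nearby symmetric $B$. The valid $Q'$ thus have dimension at least $n'(n'+e)-\Delta(n')-\Delta(e)$. The pair $(Q_1,Q_2)$ determines $\mathcal F$ and $\Omega$, so the four dimensions add. Their sum is the right side of (6).

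*Step 2: certificates.* For $(Q_1,Q_2)\in\mathcal Q$, set
$$
G_i=\begin{pmatrix}y_{i1}\mathrm{Id}&c_iQ_i^T\\c_iQ_i&y_{i2}\mathrm{Id}\end{pmatrix}.
$$
Its eigenvalues are $\lambda_{i\bullet}^2$, $y_{i1}+y_{i2}-\lambda_{i\bullet}^2$ and possibly $y_{i2}$. The first is the largest, and all are positive by (5). Let $Z$ have row blocks $Z_i:M_i\times N$ with $Z_i^TZ_i=G_i$. For a given pair, these $Z$ form a set of dimension $MN-2\Delta(N)$.

The matrix $G_1+G_2$ has diagonal blocks $\lambda_{\bullet j}^2\mathrm{Id}$ and lower left block $Q_0=c_1Q_1+c_2Q_2$. We have
$$
Q_0^TQ_0=(c_1^2+c_2^2)\mathrm{Id}+c_1c_2(O+O^T),
$$
so $\|Q_0\|=c_0$ and $\|G_1+G_2\|=\lambda_{\bullet\bullet}^2$. Together with $y_{ij}\le\lambda_{ij}^2$, this shows that $Z\in\mathcal B$.

We use seven modules. For $k=jj$ and $k=\bullet j$, the space $\mathcal E_k(Z)$ consists of all vectors supported on column set $j$. For the other three, with $\rho_i=a_{i1}/c_i$ ($i=1,2$) and $\rho_0=1/a_{02}$,
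$$
\mathcal E_{i\bullet}(Z)=\{(x,\rho_iQ_ix):x\in\mathbb R^n\},\qquad\mathcal E_{\bullet\bullet}(Z)=\{(x,\rho_0Q_0x):x\in\mathcal V\}.
$$

*Step 3: decompositions with the same sum.* For these seven modules, let $W_k$ be symmetric with range in $\mathcal E_k(Z)$. Row block $i$ of $\sum_kZ_{[k]}W_k$ is $Z_iT_i$, where $T_i=\sum_{k:\,i\in R_k}W_k$. We show that the linear map $\Phi:\{W_k\}\mapsto(T_1,T_2)$ has a kernel of dimension exactly $\nu(\nu+1)$.

The matrices $W_{1\bullet}$, $W_{2\bullet}$ and $W_{\bullet\bullet}$ are parametrized by their upper left blocks $H_1$, $H_2$ and $H$. These are symmetric and otherwise arbitrary, except that $\operatorname{range}H\subseteq\mathcal V$. The diagonal blocks of the equations $T_1=T_2=0$ can be solved uniquely for the other four $W_k$. The remaining equations are
$$
\rho_iQ_iH_i+\rho_0Q_0H=0,\qquad i=1,2.
$$
They determine $H_1,H_2$ from $H$, and they are solvable exactly when
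$$
Q_2H=Q_1H'\quad\text{and}\quad Q_1H=Q_2H''\quad\text{for some symmetric }H',H''. \tag{7}
$$

Assume (7). Then $OH=H'=HO^T$. Hence $\operatorname{range}H$ is invariant under $O$, and $Q_2=Q_1O$ on it. The restriction of $O$ to this range is orthogonal. Its symmetric part is $\cos\theta\,\mathrm{Id}$, because the range lies in $\mathcal V$. Its eigenvalues are therefore $\omega$ and $\bar\omega$, which gives $\operatorname{range}H\subseteq\mathcal F$. The identity $OH=HO^T$ now reads $\Omega H=-H\Omega$.

Conversely, a symmetric $H$ supported on $\mathcal F$ that anticommutes with $\Omega$ satisfies (7), with $H'=OH$ and $H''=O^TH$. In a basis adapted to $\Omega$, such matrices are $\left(\begin{smallmatrix}A&B\\B&-A\end{smallmatrix}\right)$ with $A,B$ symmetric of order $\nu$. The kernel thus has dimension $\nu(\nu+1)$, and
$$
\operatorname{rank}\Phi=4\Delta(n)+2\Delta(N_2)+\Delta(e+2\nu)-\nu(\nu+1). \tag{8}
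$$

*Step 4: the fits fill an open set.* Let $\mathcal P$ be the semialgebraic set of pairs $(Z,\hat X)$ in which $Z$ is as in Step 2 and $\hat X=\sum_kZ_{[k]}W_k$, with each of the seven $W_k$ positive definite on $\mathcal E_k(Z)$. Adding a small element of $\ker\Phi$ preserves positivity. By Proposition 1, the minimal decompositions of each such $\hat X$ form a set of dimension at least $\nu(\nu+1)$.

Each $Z_i$ is injective, so the fiber of $\mathcal P$ over $Z$ has dimension $\operatorname{rank}\Phi$. The right sides of (6) and (8) sum to $2\Delta(N)$. Therefore
$$
\dim\mathcal P\ge\dim\mathcal Q+MN-2\Delta(N)+\operatorname{rank}\Phi\ge MN.
$$

The projection $(Z,\hat X)\mapsto\hat X$ is injective on $\mathcal P$. Indeed, if $(\tilde Z,\hat X)$ also lies in $\mathcal P$, Proposition 1 gives $\tilde Z_{[k]}W_k=Z_{[k]}W_k$. Taking $k=\bullet1$ and $k=\bullet2$ gives $\tilde Z=Z$. The image is thus a cone of dimension $MN$, and it has a non-empty interior $\mathcal K$.

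*Step 5: from fits to data.* Let $X_0\in\mathcal K$. The fit for $X=tX_0+E$ differs from $X$ by an element of the bounded set $\mathcal B$. Hence there is $c>0$ such that the fit lies in $\mathcal K$ whenever $t$ is large and $\|E\|_F<ct$. This proves part 2, and it gives the open set in part 1 when $I=J=2$.

For a larger grid, write $X=X^\circ+X'$. Here $X^\circ$ is supported on the upper left $2\times2$ grid and lies in that open set, with fit $\hat X^\circ$, while $X'$ vanishes on that grid. For all sufficiently small $X'$, Proposition 2(1) gives $X-\hat X^\circ\in\mathcal B$. This residual certifies every solution of the $2\times2$ problem, so all of them solve the larger problem.

Finally, the pairs $(X,\lambda)$ with $\lambda\in\Lambda$ whose solution set has dimension at least $\nu(\nu+1)$ form a semialgebraic set. It has positive measure by Fubini's theorem, and hence non-empty interior. ∎

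### A.6 Proof of Proposition 3

Define $G_1,G_2$ as in Step 2 of Section A.5, now as complex Hermitian $2\times2$ matrices, with $Q_1=1$, $Q_2=\omega$ and adjoints in place of transposes. Put $Z_i=G_i^{1/2}$, with one column assigned to each column set. Since $|c_1+c_2\omega|=c_0$, the same computation shows that $\|Z_{[k]}\|\le\lambda_k$ for all nine modules, with equality for the same seven. Let $v_k\in\mathbb C^2$ be their top right singular vectors.

Consider the seven pairs $(1_{\{i\in R_k\}}v_kv_k^T)_{i=1,2}$, formed *without* conjugation. They are pairs of complex symmetric $2\times2$ matrices, so they lie in a space of dimension six and are linearly dependent. Multiply each $v_k$ by a square root of its coefficient in a dependence. The new vectors are not all zero, and
$$
\sum_{k:\,i\in R_k}v_kv_k^T=0,\qquad i=1,2. \tag{9}
$$

Identify $\mathbb C$ with $\mathbb R^2$. Then $Z$ becomes a real matrix with four rows in each of the two row sets and two columns in each of the two column sets. Padded with zeros, it lies in $\mathcal B$.

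Let $x_k=e^{\sqrt{-1}\,\alpha}v_k$, and let $W_k(\alpha)$ be the real outer product of $x_k$ with itself. It acts by
$$
z\mapsto x_k\operatorname{Re}(x_k^*z)=\tfrac12v_kv_k^*z+\tfrac12e^{2\sqrt{-1}\,\alpha}\,v_kv_k^T\bar z.
$$
By (9), $\sum_{k:\,i\in R_k}W_k(\alpha)$ does not depend on $\alpha$. The certified decompositions $S^{(k)}(\alpha)=Z_{[k]}W_k(\alpha)$ therefore have a common sum, of rank at most $4$. The sum is non-zero because the decompositions are minimal and non-zero. The score and loading of module $k$ are proportional to $x_k$ and $Z_{[k]}x_k$, and both rotate through the angle $\alpha$. ∎

The six pairs other than that of $\bullet\bullet$ are linearly independent, so $v_{\bullet\bullet}\ne0$. The off-diagonal entries of (9) then give $v_{1\bullet},v_{2\bullet}\ne0$. Each column set thus carries three coplanar scores, which confirms that $S(\alpha)$ is not independent.

### A.7 Proof of Theorem 4

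The main step is to show that each of our competing decompositions is a limit of members of $\Theta$.

**Lemma 3.** *Let $\lambda$ be irredundant. Let $Z$ certify a non-zero $S$ whose non-zero modules, indexed by $\mathcal L$, have rank one. Suppose that each row set contains at least as many zero rows of $Z$ as there are modules in $\mathcal L$ that include it, and likewise for column sets. Then $S$ is a limit of decompositions in $\Theta$ with the same non-zero modules.*

*Proof.* For each $l\in\mathcal L$, reserve one zero row of $Z$ in each of its row sets and one zero column in each of its column sets, with no row or column reserved twice. Place a copy of $Y^l$ from Proposition 2 on them, and let $a_l,b_l$ be its unit top left and right singular vectors.

Let $Z'$ be the sum of $Z$ and these copies. The summands use disjoint rows and columns, so $Z'\in\mathcal B$. Also, $\mathcal E_k(Z')$ equals $\mathcal E_k(Z)\oplus\operatorname{span}(b_k)$ for $k\in\mathcal L$, and $\mathcal E_k(Z)$ otherwise.

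Write $S^{(l)}=Z_{[l]}x_lx_l^T$ with $x_l\in\mathcal E_l(Z)$. For $\varepsilon>0$, put $z_l=x_l+\varepsilon b_l$ and
$$
S_\varepsilon^{(l)}=Z'_{[l]}z_lz_l^T=(Z_{[l]}x_l+\varepsilon\lambda_la_l)(x_l+\varepsilon b_l)^T,
$$
with the other modules zero. Then $Z'$ certifies $S_\varepsilon$, and $S_\varepsilon\to S$ as $\varepsilon\to0$. On a row or column reserved for $l$, the loading or score of $l$ is non-zero and all the others vanish. Hence $S_\varepsilon$ is independent.

By Proposition 1, any minimal decomposition with the same sum has the certified form $\{Z'_{[k]}W_k\}$. For $k\ne l$, the vector $b_l$ is orthogonal to $\mathcal E_k(Z')$. Multiplying the common sum by $b_l$ therefore gives $Z'_{[l]}W_lb_l=\varepsilon Z'_{[l]}z_l$. Since $Z'_{[l]}$ is injective on $\mathcal E_l(Z')$, we have $W_lb_l=\varepsilon z_l$. The Cauchy–Schwarz inequality now gives
$$
W_l\succeq\frac{(W_lb_l)(W_lb_l)^T}{b_l^TW_lb_l}=z_lz_l^T.
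$$
The two penalties are equal, so $\sum_k\lambda_k^2\operatorname{tr}W_k=\sum_{l\in\mathcal L}\lambda_l^2z_l^Tz_l$. This forces $W_l=z_lz_l^T$ for $l\in\mathcal L$ and $W_k=0$ otherwise. Thus $S_\varepsilon\in\Theta$. ∎

In each setting of Theorem 4 we have $r$ non-zero, pairwise orthogonal decompositions $S_1,\dots,S_r$ with a common sum.

- In parts 1 and 2 they come from Lemma 1, with $r=\lceil2^{L-1}/D_L\rceil$ in part 2. The size assumptions leave at least $D$ zero rows or columns in each set that is used.
- In part 3 they are $S(0)$ and $S(\pi/2)$, and $r=2$. Each row set and column set belongs to at most five of their modules, and $Z$ leaves at least five of its rows or columns zero.

Scale these decompositions by a common factor so that each $|S_a|>t$. Lemma 3 gives $S_{a,\varepsilon}\in\Theta$ with $S_{a,\varepsilon}\to S_a$. Put $w_a=|S_{a,\varepsilon}|^{-2}$. Minimizing a quadratic shows that, for every $\hat S$,
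$$
\sum_aw_a|\hat S-S_{a,\varepsilon}|^2\ \ge\ m_\varepsilon:=r-\frac{\big|\sum_aw_aS_{a,\varepsilon}\big|^2}{\sum_aw_a}.
$$
By orthogonality, $m_\varepsilon\to r-1$.

Let $p_{a,\varepsilon}$ be the density of $X$ under $S_{a,\varepsilon}$. The $r$ risks of any estimator sum to at least $m_\varepsilon\int\min_ap_{a,\varepsilon}$. These Gaussian densities have means that converge to a common limit, so the integral tends to $1$. Hence $\mathcal R(t)\ge1-1/r$, which gives all three bounds.

In part 3, the two decompositions have the same non-zero modules and are orthogonal within each of them. Applying the argument to one module at a time and averaging proves the last assertion. ∎
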